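# THE ROCKAFELLAR DERIVATIVE ESTIMATE FOR MARGINAL FUNCTIONS CAN FAIL AT EVERY PARAMETER IN NONSEPARABLE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luu estimated the Rockafellar derivative of $\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\}$, $x\in X$, along a bounded selection of minimizers in a finite dimensional space $Y$. We show that the estimate can fail at every $x$ if $Y$ is nonseparable and $X$ has an uncountable biorthogonal system, even with Lipschitz $f$, no constraints and unique minimizers. For $X=Y=\ell_2(\mathbb R)$, $f$ can also have a norm-to-weak continuous gradient. Such examples are impossible if $X$ or $Y$ is separable. Whether they exist for all nonseparable $X$ and $Y$ is independent of ZFC, relative to the consistency of a supercompact cardinal.

## 1. Introduction

We study the marginal function

$$\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\}.\tag{1.1}$$

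Here $X,Y$ are real Banach spaces, $f$ is locally Lipschitz on $X\times Y$, and $F$ is a set-valued map with graph $\mathcal F$. Let $M_F(x)$ be the set of minimizers in (1.1). For a selection $\bar y$ of $M_F$, let $\overline Y(x_0)$ consist of the norm limits of the sequences $\bar y(x_n)$ with $x_n\to x_0$. This set contains $\bar y(x_0)$.

Extending a result of Hiriart-Urruty [10], Luu [12, Theorem 2.1] proved that

$$\varphi_F^\uparrow(x_0;h)\le\sup_{y\in\overline Y(x_0)}f^0(x_0,y;h,k)\qquad\Big(\forall (h,k)\in\bigcap_{y\in \overline Y(x_0)}T_{\mathcal F}(x_0,y)\Big)\tag{1.2}$$

if $\varphi_F$ is lower semicontinuous at $x_0$, $\bar y$ is bounded near $x_0$, and $\dim Y<\infty$. The space $X$ is arbitrary. For infinite dimensional $Y$, related estimates have been obtained under compactness or continuity assumptions on the minimizers. See Thibault [15], Mordukhovich, Nam and Yen [14], and, for Clarke subgradients in general Banach spaces, Bouza, Quintana and Tammer [4].

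Without such assumptions one may still expect (1.2) for most parameters. Giles and Sciffer [8] showed that a locally Lipschitz function on a separable space is generically *pseudo-regular*, which means that its Clarke and upper Dini derivatives agree. This yields (1.2) generically when $X$ is separable and $\varphi_F$ is locally Lipschitz. The familiar obstructions in nonseparable spaces are nowhere Gâteaux differentiable concave functions, such as $-\limsup|x_n|$ on $\ell_\infty$. No such continuous concave function exists on a Hilbert space, or on any Asplund space.

We show that in nonseparable spaces, Hilbert spaces included, (1.2) need not hold at a single parameter. Our marginal functions are Lipschitz and nowhere pseudo-regular. We know of no earlier function with these properties on a Hilbert space.

Section 2 gives an example with differentiable data in Hilbert spaces. Section 3 gives a Lipschitz example for any nonseparable $Y$ and a large class of spaces $X$. Section 4 describes two situations in which such examples cannot exist. In Section 5 we deduce that, for reflexive $X$, failure everywhere is possible exactly when both spaces are nonseparable. For arbitrary $X$ this statement is independent of ZFC, relative to the consistency of a supercompact cardinal.

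## 2. Failure of the estimate in Hilbert spaces

We use the notions of [5]. The open ball with centre $x$ and radius $r$ is $B(x,r)$, and $T_{\mathcal F}$ is the Clarke tangent cone.

DEFINITION 2.1. The Clarke and upper Dini derivatives of a locally Lipschitz function $\varphi$ are

$$\varphi^0(x_0;h)=\limsup_{x\to x_0,\ t\downarrow0}\frac{\varphi(x+th)-\varphi(x)}t,\qquad D^+\varphi(x_0;h)=\limsup_{t\downarrow0}\frac{\varphi(x_0+th)-\varphi(x_0)}t .$$

The function is pseudo-regular at $x_0$ if they agree for all $h$.

DEFINITION 2.2. The Rockafellar derivative of a continuous function $\varphi$ is $\varphi^\uparrow=\lim_{\varepsilon\downarrow0}\varphi^\varepsilon$, where

$$\varphi^\varepsilon(x_0;h)=\limsup_{x\to x_0,\ t\downarrow0}\ \inf_{w\in B(h,\varepsilon)}\frac{\varphi(x+tw)-\varphi(x)}t .$$

For locally Lipschitz $\varphi$ we have $\varphi^\uparrow=\varphi^0$, and $\varphi^0(\cdot\,;h)$ is upper semicontinuous.

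Both of our examples are built from systems of the following kind.

DEFINITION 2.3. A *bump system* consists of families $\mathcal U_n$ $(n\ge1)$ of open balls in $X$, and of a continuous function $b_U$ for each ball $U$. The balls of $\mathcal U_n$, said to have level $n$, are pairwise disjoint and have radii at most $2^{-n}$. If $U=B(c_U,r)\in\mathcal U_n$, then $b_U$ vanishes outside $B(c_U,r/2)$ and $|b_U|\le2^{-n}r^2/4$.

At a given point at most one bump of each level is nonzero, so $\sum_U|b_U|\le1$. If $b_U(x)\ne0$ and $z\notin U$, then $\|x-z\|\ge r/2$. Hence

$$\sum_{U\not\ni z}|b_U(x)|\le\min\{1,\|x-z\|^2\}\qquad(x,z\in X).\tag{2.1}$$

THEOREM 2.1. *Let $X$ be a Hilbert space with an uncountable orthonormal basis $(e_\gamma)_{\gamma\in\Gamma}$, let $Y$ be a Hilbert space with an orthonormal basis $(y_z)_{z\in X}$, and let $F\equiv Y$. There is a Lipschitz, Gâteaux differentiable function $f$ on $X\times Y$, with norm-to-weak continuous gradient, such that for every $x\in X$:*

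*(i) $M_F(x)=\{y_x\}$, and the Lipschitz function $\varphi_F$ is Gâteaux differentiable at $x$;*

*(ii) for all but countably many $\gamma$,*

$$\varphi_F^\uparrow(x;e_\gamma)\ge1,\qquad f^0(x,y_x;e_\gamma,k)=f^0(x,0;e_\gamma,k)=0\quad(\forall k\in Y).$$

*In particular, (1.2) fails at every point of $X$.*

PROOF. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, $\chi<1$ on $(0,\infty)$, and $\chi=0$ on $[1/4,\infty)$.

*Step 1: a bump system.* We construct a tree of balls $U$, together with $C^\infty$ functions $\varphi_U$ on $X$. Its root, at level $0$, is $X$, with $c_X=0$ and $\varphi_X=0$.

Let $V$ have level $n-1$. Call an open ball admissible if it lies in $V\setminus\{c_V\}$, has radius at most $2^{-n}$, and $\nabla\varphi_V$ has oscillation at most $2^{-n}$ on it. Choose $0<\rho<2^{-n}$ so that $B(c_V,2\rho)\subset V$ and the same oscillation bound holds on $B(c_V,2\rho)$. The balls

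$$V_\gamma=B(c_V+\rho e_\gamma,\rho/2)\qquad(\gamma\in\Gamma)$$

are disjoint and admissible. Extend them to a maximal disjoint family of admissible balls, the children of $V$. Their union is dense in $V$.

For a child $U=B(c_U,r)$ put $g_U=\nabla\varphi_V(c_U)$. Say that $U$ *uses* $\gamma$ if $U=V_\gamma$, $\|g_U\|\le1$, and no ancestor of $U$ uses $\gamma$. In this case put $v_U=2e_\gamma$. If $U$ uses no index, put $v_U=-g_U/n$. Define

$$b_U(x)=\eta\,\chi\Big(\frac{\|x-c_U\|^2}{r^2}\Big)\arctan\frac{\langle v_U,x-c_U\rangle}{\eta},\qquad\varphi_U=\varphi_V+b_U .$$

We take $\eta>0$ so small that $|b_U|\le2^{-n}r^2/4$ and $\nabla b_U$ stays within $2^{-n}$ of the segment $[0,v_U]$. This is possible because the term obtained by differentiating $\chi$ is uniformly $O(\eta)$. Then

$$\nabla\varphi_U(c_U)=g_U+v_U,\tag{2.2}$$

and for each $x\in U$,

$$\nabla\varphi_U(x)=g_U+sv_U+u\quad\text{for some }s\in[0,1],\ \|u\|\le2^{1-n}.\tag{2.3}$$

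We have $\|g_U+sv_U\|\le\max\{3,\|g_U\|\}$, and $\nabla\varphi_U=\nabla\varphi_V$ outside $U$. By induction, $\|\nabla\varphi_U\|\le3+\sum_{j=1}^n2^{1-j}\le5$ on $X$. Put

$$\varphi=\sum_Ub_U,\qquad s_z=\sum_{U\ni z}b_U\quad(z\in X).$$

*Step 2: each $s_z$ has a norm-to-weak continuous Gâteaux gradient, bounded by $5$.* This is clear if finitely many balls contain $z$. Otherwise these balls form a branch $U_1\supset U_2\supset\cdots$. Write $g_n=g_{U_n}$ and $v_n=v_{U_n}$. Each index is used at most once along the branch, so $v_n\to0$ weakly.

Fix $\gamma$ and put $a_n=\langle g_n,e_\gamma\rangle$. Applying (2.3) at $c_{U_{n+1}}$ gives

$$a_{n+1}=(1-\lambda_n)a_n+\varepsilon_n,\qquad0\le\lambda_n\le1,\quad\sum|\varepsilon_n|<\infty .$$

The one possible use of $\gamma$ has been included in $\varepsilon_n$. It follows that $\lambda_n|a_n|\le|a_n|-|a_{n+1}|+|\varepsilon_n|$. Thus $\sum\lambda_n|a_n|<\infty$, and $(a_n)$ converges. The bounded sequence $(g_n)$ therefore has a weak limit $g$.

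Near a point $x\in U_n\setminus U_{n+1}$, where $U_0=X$, we have $s_z=\varphi_{U_n}$. So $s_z$ is $C^\infty$ off $z$, and (2.3) shows that $\nabla s_z(x)\to g$ weakly as $x\to z$. The function $s_z$ is continuous, being a uniform limit. The mean value theorem on segments issuing from $z$ now gives $\nabla s_z(z)=g$.

*Step 3: the objective function.* Put

$$\psi_z(x)=s_z(x)+\frac{3\|x-z\|^2}{1+\|x-z\|^2},\qquad f(x,y)=4+\sum_{z\in X}\chi(\|y-y_z\|^2)\,(\psi_z(x)-4).$$

By (2.1), $\psi_z(x)\ge\varphi(x)$, with equality exactly when $x=z$. Also by (2.1), $\varphi$ is Gâteaux differentiable at $z$ and $\nabla\varphi(z)=\nabla s_z(z)$.

Locally at most one term of the sum defining $f$ is nonzero. By Step 2, $f$ has a bounded, norm-to-weak continuous Gâteaux gradient. By the mean value theorem, $f$ is Lipschitz and $f^0=\langle\nabla f,\cdot\rangle$.

Each value $f(x,y)$ is a convex combination of $4$ and some $\psi_z(x)$. Since $\varphi\le1$, we get $f(x,y)\ge\varphi(x)$, with equality exactly when $y=y_x$. Hence $\varphi_F=\varphi$, this function is Lipschitz, and (i) holds. Moreover,

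$$\nabla f(x,y_x)=(\nabla\varphi(x),0),\qquad\nabla f(x,0)=0.$$

As $\nabla\varphi(x)$ has countably many nonzero coordinates, the equalities in (ii) follow.

*Step 4: the lower bound.* Let $W\subset X$ be open and nonempty. Each level has dense union and the radii tend to zero, so $W$ contains a ball $E_m$ of some level $m$. Fix $\gamma_0$ and put $E_{n+1}=(E_n)_{\gamma_0}$ for $n\ge m$. For large $n$ the ball $E_n$ uses no index. Then (2.2) and the choice of $\rho$ give

$$\|g_{(E_n)_\gamma}\|\le(1-1/n)\|g_{E_n}\|+2^{-n-1}\qquad(\forall\gamma\in\Gamma).\tag{2.4}$$

For $\gamma=\gamma_0$ this reads $n\|g_{E_{n+1}}\|\le(n-1)\|g_{E_n}\|+n2^{-n-1}$, so $\|g_{E_n}\|\to0$.

Fix a large $n$ for which the right side of (2.4) is at most $1$. For all but finitely many $\gamma$, the ball $U=(E_n)_\gamma$ uses $\gamma$. Its centre belongs to $W$ and to no ball of higher level. Therefore $s_{c_U}=\varphi_U$, and

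$$\varphi^0(c_U;e_\gamma)\ge\langle\nabla\varphi(c_U),e_\gamma\rangle=\langle g_U+2e_\gamma,e_\gamma\rangle\ge1 .$$

Apply this to $W=B(x,1/j)$, $j=1,2,\dots$. Upper semicontinuity gives $\varphi^0(x;e_\gamma)\ge1$ for all but countably many $\gamma$, which proves (ii). Finally, $\overline Y(x)=\{y_x\}$ and $T_{\mathcal F}(x,y_x)=X\times Y$, so (1.2) fails at $x$. ∎

REMARK 2.1. Since $\ell_2(\mathbb R)$ has the cardinality of the continuum, one can take $X=Y=\ell_2(\mathbb R)$. The weak accumulation points of the selection at $x$ are $y_x$ and $0$. By (ii), the estimate remains false at every $x$ if weak accumulation points are admitted, or if its right side is multiplied by any constant.

## 3. The case of $X$ having a long chain

DEFINITION 3.1. A *long chain* on $X$ is a family $(p_\alpha)_{\alpha<\omega_1}$ of continuous sublinear functions such that $p_\alpha\le p_\beta$ and $p_\alpha\ne p_\beta$ whenever $\alpha<\beta$.

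Uncountably many members of a long chain have a common Lipschitz constant. After passing to these, rescaling and adding $2\|\cdot\|$, we may assume

$$\|\cdot\|\le p_\alpha\le3\|\cdot\|.\tag{3.1}$$

We write $p=\sup_\alpha p_\alpha$. Note that $p\ne p_\alpha$ for every $\alpha$.

Suppose there are vectors $h_\alpha$ and norm-one functionals $x_\alpha^*$ $(\alpha<\omega_1)$ with $x_\alpha^*(h_\alpha)\ne0$ and $x_\beta^*(h_\alpha)=0$ for $\beta<\alpha$. Then $p_\alpha=\sup_{\beta\le\alpha}|x_\beta^*|$ is a long chain. This covers every space with an uncountable biorthogonal system. By transfinite recursion, it also covers every space whose dual is not weak\* separable. In particular, all nonseparable reflexive spaces and all spaces of density greater than the continuum have long chains.

The absence of long chains is a property of Kunen–Shelah type; compare [9].

LEMMA 3.1. *The space $X$ has no long chain if and only if every nonempty bounded $A\subset X^*$ has a countable subset with the same support function. In particular, separable spaces have no long chain.*

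PROOF. If $A$ has no such subset, choose $x_\alpha^*\in A$ recursively with $x_\alpha^*\not\le\sup_{\beta<\alpha}x_\beta^*$. The functions $\sup_{\beta\le\alpha}x_\beta^*$ form a long chain. Conversely, given a long chain satisfying (3.1), put $A=\bigcup_\alpha\{x^*\mid x^*\le p_\alpha\}$. Its support function is $p$, while that of a countable subset is at most some $p_\alpha$. For separable $X$, bounded subsets of $X^*$ are weak\* separable, which gives the last assertion. ∎

For a set $A$ we write $d_A=\min\{1,\operatorname{dist}(\cdot,A)\}$, with $d_\emptyset=1$. The function $d_A^2$ is Lipschitz, and its Clarke derivative vanishes at the points of $A$. The next lemma is a bounded variant of the usual closed embedding of a $G_\delta$ set.

LEMMA 3.2. *If $R\subset X$ is a $G_\delta$ set and $\dim Y=\infty$, there is a map $u:R\to Y$ with $\|u\|\le1$ whose graph is closed in $X\times Y$.*

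PROOF. Write $R=\bigcap_{n\ge1}O_n$ with $O_n$ open. Index a normalized basic sequence in $Y$ as $(w_{nj})_{n,j\ge1}$. On its closed span $Y_0$, the coefficient functionals $w_{nj}^*$ are uniformly bounded and tend pointwise to zero as $j\to\infty$. Let $\pi_n:[1,\infty)\to Y_0$ be affine between consecutive integers, with $\pi_n(j)=w_{nj}$. The map

$$u(x)=\sum_n2^{-n}\pi_n\big(1/d_{X\setminus O_n}(x)\big)$$

is continuous on $R$.

Let $x_i\in R$, $x_i\to x$ and $u(x_i)\to y$. If $x\notin O_n$, there are $j_i\to\infty$ with $w_{nj_i}^*(u(x_i))\ge2^{-n-1}$. This is impossible, since both $w_{nj_i}^*(y)$ and $w_{nj_i}^*(u(x_i)-y)$ tend to zero. Hence $x\in R$ and $y=u(x)$. ∎

THEOREM 3.1. *Let $X$ have a long chain, let $Y$ be nonseparable, and let $F\equiv Y$. There is a Lipschitz function $f$ on $X\times Y$ such that:*

*(i) $M_F(x)=\{\bar y(x)\}$ for all $x$, where $\bar y$ is bounded and has closed graph;*

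*(ii) for every $x\in X$ there is $h\in X$ with*

$$\varphi_F^\uparrow(x;h)>\sup_{k\in Y}f^0(x,\bar y(x);h,k).$$

*In particular, (1.2) fails at every point, and the Lipschitz function $\varphi_F$ is nowhere pseudo-regular.*

PROOF. Assume (3.1). By Riesz's lemma and recursion, the unit sphere of a nonseparable space contains $\aleph_1$ points at mutual distances at least $1/2$. Hence every nonempty open subset of $X$ contains $\aleph_1$ disjoint balls.

*Step 1: a bump system.* Take a compact nowhere dense set $K\subset[0,1]$ with $|K\cap[0,t]|=t+o(t)$ as $t\downarrow0$, where $|\cdot|$ is Lebesgue measure. For example, remove from each $(2^{-j-1},2^{-j})$, $j\ge0$, a dense open subset of measure at most $4^{-j}$. Put $\theta(t)=|K\cap[t,\infty)|$.

Each ball will carry a label $\ell(U)<\omega_1$. For a ball $U=B(c,r)$ of level $n$ and label $\alpha$, set

$$b_U(x)=\eta\,\theta\big(p_\alpha(c-x)/\eta\big),\qquad\eta=2^{-n}r^2/4 .$$

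This function is nonnegative and meets the requirements of Definition 2.3. Since $\theta$ is nonincreasing and $1$-Lipschitz,

$$b_U(x+h)-b_U(x)\le p_\alpha(h).\tag{3.2}$$

By the choice of $K$,

$$b_U(c)-b_U(c-th)=t\,p_\alpha(h)+o(t)\qquad(t\downarrow0).\tag{3.3}$$

Moreover, $b_U$ is locally constant outside the closed set $\{x\mid p_\alpha(c-x)\in\eta K\}$. This set is nowhere dense, as one sees on the rays issuing from $c$.

Suppose the levels below $n$ have been defined. Let $O_n$ be the set of points having a neighbourhood on which all bumps of those levels are constant. This open set is dense. Indeed, the balls of one level are disjoint, so any nonempty open set has a nonempty open subset on which all bumps of that level are constant. We apply this $n-1$ times.

Take a maximal set of points $a\in X$ at mutual distances at least $2^{-n}$. In each set $B(a,2^{-n-1})\cap O_n$ choose disjoint balls, one with each label $\alpha<\omega_1$. Together they form $\mathcal U_n$. The resulting system has three properties.

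(a) For each $\alpha$, the centres of the balls with label $\alpha$ are dense in $X$.

(b) On a ball $U$, every other bump of the same or a lower level is constant.

(c) The centre of $U$ lies in no ball of higher level. This follows from (b) and (3.3).

Put

$$\varphi=\sum_Ub_U,\qquad\varphi_\alpha=\sum_{\ell(U)\le\alpha}b_U .$$

*Step 2: the derivative of $\varphi$.* Call $g$ *$q$-Lipschitz* if $g(x+h)-g(x)\le q(h)$ for all $x,h$. For sublinear $q$ this is a local property, by subdivision of segments.

Every finite sum of distinct $q$-Lipschitz bumps is $q$-Lipschitz. To see this, add them in order of nondecreasing level. If $g$ is the sum preceding $b_U$, then by (b) the function $g+b_U$ differs from $b_U$ by a constant on $U$. It equals $g$ outside a closed subset of $U$. So it is locally, and hence globally, $q$-Lipschitz. By (3.2) and passage to pointwise limits, $\varphi_\alpha$ is $p_\alpha$-Lipschitz and $\varphi$ is $p$-Lipschitz.

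Let $c$ be the centre of a ball with label $\alpha$. By (b), (c), (2.1) and (3.3),

$$\varphi(c)-\varphi(c-th)=t\,p_\alpha(h)+o(t).$$

Thus $\varphi^0(c;h)\ge p_\alpha(h)$. From (a) and upper semicontinuity we conclude that

$$\varphi^\uparrow(x;h)=\varphi^0(x;h)=p(h)\qquad(\forall x,h\in X).\tag{3.4}$$

*Step 3: majorants with smaller derivatives.* The closed sets

$$C_\alpha=X\setminus\bigcup\{U\mid\ell(U)>\alpha\}$$

increase with $\alpha$. They cover $X$, since each point belongs to countably many balls. By (2.1), $0\le\varphi-\varphi_\alpha\le d_{C_\alpha}^2$. Hence the $5$-Lipschitz functions $\psi_\alpha=\varphi_\alpha+d_{C_\alpha}^2$ satisfy $0\le\varphi\le\psi_\alpha\le2$ and

$$\psi_\alpha(x)=\varphi(x),\qquad\psi_\alpha^0(x;h)\le p_\alpha(h)\qquad(x\in C_\alpha,\ h\in X).\tag{3.5}$$

*Step 4: the objective function.* The $G_\delta$ sets $R_\alpha=C_\alpha\setminus\bigcup_{\beta<\alpha}C_\beta$ partition $X$. Let $u_\alpha:R_\alpha\to Y$ be given by Lemma 3.2. Choose a bounded family $(y_\alpha)_{\alpha<\omega_1}$ in $Y$ with mutual distances at least $6$, and set

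$$\bar y(x)=y_\alpha+u_\alpha(x)\qquad(x\in R_\alpha).$$

The graph $G$ of $\bar y$ is closed, because the index $\alpha$ is eventually constant along any convergent sequence of points of $G$. Define the Lipschitz function

$$f(x,y)=d_G(x,y)^2+\inf_{\alpha<\omega_1}\Big\{\psi_\alpha(x)+2\max\{\|y-y_\alpha\|-2,\,0\}\Big\}.$$

The infimum is always at least $\varphi(x)$. It equals $\psi_\alpha(x)$ when $\|y-y_\alpha\|<2$, since the other terms are then at least $4$. By (3.5) and the closedness of $G$, we have $f(x,y)\ge\varphi(x)$, with equality exactly on $G$. This proves (i) and $\varphi_F=\varphi$.

For $x\in R_\alpha$, (3.5) also gives $f^0(x,\bar y(x);h,k)\le p_\alpha(h)$ for all $h,k$. Choosing $h$ with $p_\alpha(h)<p(h)$ and using (3.4), we obtain (ii). The final assertions follow from $\overline Y(x)=\{\bar y(x)\}$ and $D^+\varphi(x;h)\le f^0(x,\bar y(x);h,0)$. ∎

REMARK 3.1. Both examples satisfy all the hypotheses of Theorems 2.1 and 3.1 of [12], with $F_1=F_2\equiv Y$, except $\dim Y<\infty$. They also violate at every $x$ the dual estimate

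$$\partial\varphi_F(x)\subset\{x^*\mid(x^*,0)\in\partial f(x,\bar y(x))\}$$

for Clarke subdifferentials, which holds under inner semicompactness of $M_F$ [4, Lemma 3.6].

REMARK 3.2. Lipschitz functions whose Clarke derivative is everywhere maximal, as in (3.4), are known from Borwein and Wang [3] and Borwein, Moors and Wang [2]. The additional feature here is the family of majorants (3.5).

## 4. Parameters at which the estimate holds

In this section $F$ is arbitrary, $f$ is locally Lipschitz, and we consider the inequality

$$\varphi_F^\uparrow(x_0;h)\le f^0(x_0,y_0;h,k)\qquad\big(\forall y_0\in M_F(x_0),\ \forall(h,k)\in T_{\mathcal F}(x_0,y_0)\big).\tag{4.1}$$

It implies (1.2) for every selection. Let $S(h,\varepsilon,r,m)$ be the set of $x$ such that for each $t\in(0,1/m)$ there is $w\in B(h,\varepsilon)$ with $\varphi_F(x+tw)\le\varphi_F(x)+rt$. Part (ii) of the following lemma is the argument of [12].

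LEMMA 4.1. *Let $\varphi_F$ be finite and continuous.*

*(i) If $x_0\in\operatorname{int}\operatorname{cl}S(h,\varepsilon,r,m)$, then $\varphi_F^{2\varepsilon}(x_0;h)\le r$.*

*(ii) Let $y_0\in M_F(x_0)$, $(h,k)\in T_{\mathcal F}(x_0,y_0)$, $r>f^0(x_0,y_0;h,k)$ and $\varepsilon>0$. Then for some $m$, the set $S(h,\varepsilon,r,m)$ contains every $x\in B(x_0,1/m)$ for which $M_F(x)$ meets $B(y_0,1/m)$. In particular, it contains $x_0$.*

*(iii) If $\varphi_F$ is locally Lipschitz and pseudo-regular at $x_0$, then (4.1) holds.*

PROOF. (i) Write $S=S(h,\varepsilon,r,m)$. Let $x\in\operatorname{cl}S$ and $0<t<1/m$. For $x'\in S$ close to $x$, take $w$ as in the definition of $S$. Then $w'=w+(x'-x)/t$ lies in $B(h,2\varepsilon)$, and $\varphi_F(x+tw')\le\varphi_F(x')+rt$. Letting $x'\to x$ shows that the infimum in the definition of $\varphi_F^{2\varepsilon}$ is at most $r$.

(ii) Otherwise there are $x_n\to x_0$, $y_n\in M_F(x_n)$ with $y_n\to y_0$, and $t_n\downarrow0$, such that $\varphi_F(x_n+t_nw)>\varphi_F(x_n)+rt_n$ for all $w\in B(h,\varepsilon)$. By [5, Theorem 2.4.5] there are $(h_n,k_n)\to(h,k)$ with $(x_n,y_n)+t_n(h_n,k_n)\in\mathcal F$. For large $n$,

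$$r<\frac{f(x_n+t_nh_n,y_n+t_nk_n)-f(x_n,y_n)}{t_n}.$$

The upper limit of the right side is at most $f^0(x_0,y_0;h,k)$, a contradiction.

(iii) With the data of (ii), we get $D^+\varphi_F(x_0;h)\le r+L\varepsilon$, where $L$ is a local Lipschitz constant of $\varphi_F$. Let $\varepsilon\downarrow0$ and $r\downarrow f^0(x_0,y_0;h,k)$. ∎

A standard category argument now shows that both spaces in our examples must be nonseparable. For separable $X$ and locally Lipschitz $\varphi_F$, this already follows from [8].

PROPOSITION 4.1. *If $X$ or $Y$ is separable and $\varphi_F$ is finite and continuous, then (4.1) holds for all $x_0$ outside a meagre set.*

PROOF. For any $A\subset X$, the set $A'=A\setminus\operatorname{int}\operatorname{cl}A$ is nowhere dense. Below, $y_0,h,k,r,\varepsilon,m$ are as in Lemma 4.1(ii), with $r$ and $\varepsilon$ rational.

If $X$ has a countable dense set $H$, discard the countably many sets $S(h',\varepsilon,r,m)'$ with $h'\in H$ and $\varepsilon,r$ rational. For a remaining point $x_0$ and $h'\in H\cap B(h,\varepsilon)$, we have

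$$x_0\in S(h,\varepsilon,r,m)\subset S(h',2\varepsilon,r,m).$$

By Lemma 4.1(i), $\varphi_F^{5\varepsilon}(x_0;h)\le\varphi_F^{4\varepsilon}(x_0;h')\le r$.

If $Y$ has a countable base $\mathcal V$, put $Q_V=\{x\mid M_F(x)\cap V\ne\emptyset\}$ and discard the sets $Q_V'$, $V\in\mathcal V$. For a remaining point $x_0$, choose $V\in\mathcal V$ with $y_0\in V\subset B(y_0,1/m)$. Then $x_0\in\operatorname{int}\operatorname{cl}Q_V$ and $Q_V\cap B(x_0,1/m)\subset S(h,\varepsilon,r,m)$. Hence $\varphi_F^{2\varepsilon}(x_0;h)\le r$.

In either case let $\varepsilon\downarrow0$ and $r\downarrow f^0(x_0,y_0;h,k)$. ∎

We next examine the long chain hypothesis. Recall that $X$ is Asplund if its separable subspaces have separable duals. On such a space, the Clarke subdifferential of a locally Lipschitz function at $x$ is the weak\* closed convex hull of the weak\* limits of sequences of Fréchet subgradients at points tending to $x$ [13, Theorems 2.34 and 3.57]. The least number of nowhere dense sets covering $\mathbb N^{\mathbb N}$ is denoted by $\operatorname{cov}(\mathcal M)$.

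THEOREM 4.1. *Let $X$ be an Asplund space with no long chain and of density less than $\operatorname{cov}(\mathcal M)$. For every locally Lipschitz $\varphi$ on $X$, the set of points of pseudo-regularity is nonmeagre in each nonempty open set. Consequently, for any $Y$, (4.1) holds on a dense set whenever $\varphi_F$ is locally Lipschitz.*

PROOF. Let $W_\emptyset$ be a ball on which $\varphi$ is Lipschitz, and let $N_1,N_2,\dots$ be closed nowhere dense sets. We shall find a point of pseudo-regularity in $W_\emptyset\setminus\bigcup N_n$. To do so we construct open balls $W_s$ indexed by the finite sequences $s$ of natural numbers.

Suppose $W_s$ is given and $s$ has length $n-1$. The Fréchet subgradients of $\varphi$ at points of $W_s$ form a nonempty bounded set. By the result just recalled, its support function $\sigma_s$ satisfies

$$\varphi^0(x;h)\le\sigma_s(h)\qquad(x\in W_s,\ h\in X).\tag{4.2}$$

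By Lemma 3.1, there are Fréchet subgradients $x_{si}^*$ at points $z_{si}\in W_s$ $(i\in\mathbb N)$ with $\sigma_s=\sup_ix_{si}^*$.

For each $i$ choose $t_{si}\in(0,1/n)$ such that $B(z_{si},2t_{si})\subset W_s$ and

$$\varphi(z_{si}+t_{si}h)-\varphi(z_{si})\ge t_{si}\big(x_{si}^*(h)-1/n\big)\qquad(\|h\|\le1).$$

Since $\varphi$ is Lipschitz on $W_s$, all $x$ close enough to $z_{si}$ satisfy

$$\varphi(x+t_{si}h)-\varphi(x)\ge t_{si}\big(x_{si}^*(h)-2/n\big)\qquad(\|h\|\le1).\tag{4.3}$$

Let $W_{si}$ be a ball consisting of such points, with radius less than $1/n$ and closure contained in $W_s\setminus N_n$.

Let $H$ be a dense subset of the unit ball with $|H|<\operatorname{cov}(\mathcal M)$. For $h\in H$ and $m\ge1$, the set

$$\big\{\tau\in\mathbb N^{\mathbb N}\ \big|\ x_{\tau|n}^*(h)>\sigma_{\tau|(n-1)}(h)-1/m\ \text{ for some }n\ge m\big\}$$

is open and dense. There are fewer than $\operatorname{cov}(\mathcal M)$ of these sets, so some $\tau$ belongs to all of them. Let $x$ be the common point of the balls $W_{\tau|n}$. It lies in no $N_n$.

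By (4.2) and (4.3), for all $h\in H$ and $m\ge1$ there is $t\in(0,1/m)$ with

$$\frac{\varphi(x+th)-\varphi(x)}t\ge\varphi^0(x;h)-\frac3m .$$

Thus $D^+\varphi(x;\cdot)=\varphi^0(x;\cdot)$ on $H$. By continuity and positive homogeneity they agree on $X$. The last assertion follows from Lemma 4.1(iii). ∎

REMARK 4.1. In Theorem 2.1 one cannot take $f$ of class $C^1$. If it were, $-\varphi_F$ would be everywhere Fréchet subdifferentiable. By results of Zajíček [18], a continuous function with this property on an Asplund space is strictly differentiable outside a meagre set. Lemma 4.1(iii) would then give (4.1) generically.

## 5. Applications

Call $(X,Y)$ a *failure pair* if, for $F\equiv Y$, there is a Lipschitz $f$ such that $M_F$ is single-valued and bounded on $X$ and (1.2) fails at every point.

We shall use the following published results. Here $\mathfrak b$ is the least size of a subset of $\mathbb N^{\mathbb N}$ that is unbounded under eventual domination.

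(A) Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system (Todorcevic [17]). Martin's Maximum is consistent relative to a supercompact cardinal [7].

(B) If $\mathfrak b=\aleph_1$, there is a nonmetrizable scattered compact space $K$ all of whose finite powers are hereditarily separable (Todorcevic [16, Chapter 2]). For such $K$, the space $C(K)$ is Asplund [6, Lemma VI.8.3], and its dual is hereditarily separable in the weak\* topology [11, Lemma 4.1].

(C) Adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis gives a model of $\mathfrak b=\aleph_1<\operatorname{cov}(\mathcal M)$ [1].

THEOREM 5.1. *Let $X$ be reflexive, or let $X$ be arbitrary and assume Martin's Maximum. For any Banach space $Y$ the following are equivalent:*

*(i) $X$ or $Y$ is separable;*

*(ii) (4.1) holds outside a meagre set whenever $f$ is locally Lipschitz and $\varphi_F$ is finite and continuous;*

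*(iii) $(X,Y)$ is not a failure pair.*

PROOF. Proposition 4.1 gives (i)⇒(ii), and Baire's theorem gives (ii)⇒(iii). Under either assumption a nonseparable $X$ has a long chain, by (A) and the observations following Definition 3.1. So Theorem 3.1 gives (iii)⇒(i). ∎

THEOREM 5.2. *The following statements both hold under Martin's Maximum, and both fail if $\mathfrak b=\aleph_1<\operatorname{cov}(\mathcal M)$:*

*(i) every pair of nonseparable Banach spaces is a failure pair;*

*(ii) every nonseparable Banach space carries a nowhere pseudo-regular Lipschitz function.*

*Hence each is independent of ZFC, provided that the existence of a supercompact cardinal is consistent with ZFC.*

PROOF. Under Martin's Maximum, apply (A) and Theorem 3.1.

Now assume $\mathfrak b=\aleph_1<\operatorname{cov}(\mathcal M)$, and take $K$ from (B). The space $C(K)$ is nonseparable, so it has a closed subspace $X$ of density $\aleph_1$. This subspace is Asplund. The restriction map $C(K)^*\to X^*$ is onto and weak\* continuous, so every subset of $X^*$ has a countable weak\* dense subset. By Lemma 3.1, $X$ has no long chain.

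Theorem 4.1 shows that every Lipschitz function on $X$ is pseudo-regular on a dense set. It also shows that $(X,Y)$ is not a failure pair for any $Y$, since the marginal function in that definition is Lipschitz. Thus (i) and (ii) fail. The independence follows from (A) and (C). ∎

REMARK 5.1. We do not know whether ZFC alone provides, for every pair of nonseparable spaces, a Lipschitz example in which (1.2) fails on a nonmeagre set.

## REFERENCES

[1] T. Bartoszyński and H. Judah, Set Theory: On the Structure of the Real Line, A K Peters, Wellesley, 1995.

[2] J.M. Borwein, W.B. Moors and X. Wang, *Generalized subdifferentials: a Baire categorical approach*, Trans. Amer. Math. Soc. **353** (2001), 3875–3893.

[3] J.M. Borwein and X. Wang, *Lipschitz functions with maximal Clarke subdifferentials are generic*, Proc. Amer. Math. Soc. **128** (2000), 3221–3229.

[4] G. Bouza, E. Quintana and C. Tammer, *On Clarke's subdifferential of marginal functions*, arXiv:2107.12756.

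[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] R. Deville, G. Godefroy and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[7] M. Foreman, M. Magidor and S. Shelah, *Martin's Maximum, saturated ideals, and non-regular ultrafilters. Part I*, Ann. of Math. **127** (1988), 1–47.

[8] J.R. Giles and S. Sciffer, *Locally Lipschitz functions are generically pseudo-regular on separable Banach spaces*, Bull. Austral. Math. Soc. **47** (1993), 205–212.

[9] A.S. Granero, M. Jiménez, A. Montesinos, J.P. Moreno and A. Plichko, *On the Kunen–Shelah properties in Banach spaces*, Studia Math. **157** (2003), 97–120.

[10] J.-B. Hiriart-Urruty, *Gradients généralisés de fonctions marginales*, SIAM J. Control Optim. **16** (1978), 301–316.

[11] P. Koszmider, *Some topological invariants and biorthogonal systems in Banach spaces*, arXiv:1209.4332.

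[12] Do Van Luu, *On the Rockafellar derivative of marginal functions and applications*, Acta Math. Vietnam. **18** (1993), no. 2.

[13] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[14] B.S. Mordukhovich, N.M. Nam and N.D. Yen, *Subgradients of marginal functions in parametric mathematical programming*, Math. Program. **116** (2009), 369–396.

[15] L. Thibault, *On subdifferentials of optimal value functions*, SIAM J. Control Optim. **29** (1991), 1019–1036.

[16] S. Todorcevic, Partition Problems in Topology, Contemp. Math. 84, Amer. Math. Soc., Providence, 1989.

[17] S. Todorcevic, *Biorthogonal systems and quotient spaces via Baire category methods*, Math. Ann. **335** (2006), 687–715.

[18] L. Zajíček, *Fréchet differentiability, strict differentiability and subdifferentiability*, Czechoslovak Math. J. **41** (1991), 471–489.
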